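\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Level Balancing: Observable Higher-Order Orthogonal Scores for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doses, prices and credit limits are treatments with several levels, and their average treatment effect (ATE) must often be learned from observational data. The Robust Causal Learning (RCL) score of Huang et al.\ is orthogonal to any prescribed order. However, it contains a counterfactual outcome and the true conditional moments of the treatment noise, so it cannot be evaluated on data. We introduce the Level-Balancing (LB) score, which needs neither, and determine how much orthogonality observed data can support. Let the treatment have $n$ levels, let the conditional response lie in a $q$-dimensional space, and let the propensity scores depend on an $r$-dimensional index through a link function. We prove that i) for generic links, an observable score of order $k$ exists if and only if $q\binom{k-1+r}{r}\le n$, and ii) this order can be attained without knowing the link and without inverting a fitted propensity score. For a single index and an unknown link that has $s$ bounded derivatives and satisfies a rank condition, the LB estimator attains the minimax rate $N^{-1/2}+\epsilon_g\epsilon_m^{\min\{s,\lfloor n/q\rfloor\}}$. Here $N$ is the sample size, and $\epsilon_g,\epsilon_m$ are the errors of black-box fits of the outcome and the index. The usual doubly robust rate has exponent one.
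\end{abstract}

\section{Introduction}\label{sec:intro}
A physician chooses among several doses, and a lender chooses among several credit limits. In both cases the choice depends on covariates that also affect the outcome. To estimate the average treatment effect (ATE) from such records, one fits an outcome model and a propensity model, usually by machine learning. The accuracy of the estimate then depends on how the errors of these two fits propagate.

Regression adjustment and inverse probability weighting each inherit the error of one fit. The doubly robust score \cite{rrz}, on which Debiased Machine Learning (DML) \cite{dml} is built, leaves only the product of the two errors. In the structure-agnostic framework of \cite{bkw}, where only the sizes of the errors are known, Jin and Syrgkanis \cite{js} show that this product cannot be improved for a binary treatment. Mackey, Syrgkanis and Zadik \cite{msz} introduce scores that are orthogonal to order $k$. Such scores relax the required nuisance rate from $N^{-1/4}$ to $N^{-1/(2k+2)}$.

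The main theorem of Huang et al.\ \cite{rcl} brings this idea to multi-valued treatments with heterogeneous effects. Their Robust Causal Learning (RCL) score has any prescribed order. However, it uses the potential outcome $Y^i$ of units that did not receive treatment $i$, and its coefficients are functions of the true propensity score. The RCL estimator replaces these quantities by resampled residuals and unconditional averages, and no higher-order error bound is given for it.

The other higher-order constructions that we know concern different settings. Higher-order influence functions \cite{hoif} use smoothness in the covariates. The scores of \cite{msz} and of Jin, Mackey and Syrgkanis \cite{jms} assume a constant effect, and their data-driven versions rely on additive treatment noise that is independent of the covariates. With finitely many levels and positivity, such independence rules out confounding. Bonhomme, Jochmans and Weidner \cite{bjw} work with a parametric conditional likelihood, and \cite{bjnw} uses independent copies of the data that share a finite-dimensional nuisance parameter. Closest to our problem, Lipkovitz \cite{lip} obtains an observable score of order $C$ for the effect on the treated in designs with $2^C$ groups. That score requires density ratios that factorize and a covariate adjustment common to all groups.

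We ask which order is attainable for the ATE with $n$ treatment levels. The answer depends on the dimension $q$ of the dose-response space and the dimension $r$ of the propensity index. The model of \cite{rcl} is the case $q=n$, $r=n-1$. Our contributions are the following.
\begin{enumerate}
\item[1.] Under the hypothesis of the RCL theorem, we remove the counterfactual outcome and obtain every order from a single conditional moment (Proposition~\ref{prop:rcl}).
\item[2.] Without any such moment, we construct the observable Level-Balancing (LB) score. For generic links it reaches the order
\begin{equation}\label{eq:kstar}
k^*=\max\Big\{k\ge1:\ q\binom{k-1+r}{r}\le n\Big\},
\end{equation}
and no observable score reaches $k^*+1$ (Theorem~\ref{thm:score}).
\item[3.] We give an estimator that keeps this order when the link is an unknown smooth function. Its weights solve small linear systems and are bounded by construction (Theorem~\ref{thm:upper}).
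\item[4.] We prove a lower bound for all estimators. It matches the upper bound for a single index, and in explicit ranges of the nuisance errors for several indices (Theorem~\ref{thm:minimax}).
\end{enumerate}
For example, take ten doses, a single index, and a response that is affine in the dose with arbitrary covariate-dependent coefficients. Then $k^*=5$, and nuisance errors of size $N^{-1/12}$ suffice for a root-$N$ estimate. A gain over DML requires $n\ge q(r+1)$. In the unrestricted model $k^*=1$, so some restriction is unavoidable.

Section~\ref{sec:prelim} gives the setup and reviews the existing scores. Section~\ref{sec:method} presents the LB score, the LB estimator and the minimax rate. Section~\ref{sec:num} works through a numerical example. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{The Problem Setup}
We observe independent copies $W_1,\dots,W_N$ of $W=(Y,D,\Z)$. Here $\Z$ is the covariate, $D\in\{d^1,\dots,d^n\}$ is the treatment, and $Y$ is the outcome. When $D$ is used as an index it stands for the number of its level. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\e_i$ for the unit vectors of $\R^n$.

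\begin{assumption}[Identification]\label{as:id}
The potential outcomes $Y^1,\dots,Y^n\in[-1,1]$ are unaffected by the treatment of other units and are independent of $D$ given $\Z$. Moreover $Y=Y^D$ and $\pi^i(\Z):=\PP\{D=d^i\mid\Z\}>0$ for all $i$.
\end{assumption}

Put $g^i(\Z)=\E[Y^i\mid\Z]$, and collect these functions and the generalized propensity scores \cite{imbens} in vectors $g$ and $\pi$. The target is
\[
\theta=\E[\ell^\top g(\Z)].
\]
We take either $\ell=\e_i$, which gives $\theta^i=\E[Y^i]$, or $\ell=\e_i-\e_j$ with $i\ne j$, which gives the ATE $\theta^{i,j}$.

\begin{assumption}[Response Space]\label{as:resp}
For some $2\le q\le n$ there are known vectors $w_1,\dots,w_n\in\R^q$, any $q$ of which are linearly independent, such that $g(\Z)\in V:=\{(w_i^\top v)_{i\le n}:v\in\R^q\}$.
\end{assumption}

Polynomials of degree less than $q$ in the dose are the main example. The coefficients are arbitrary functions of $\Z$, as in \cite{gp}, so effects may be heterogeneous. After a change of basis we have $\sum_iw_iw_i^\top=\mathrm{Id}$. We set $w_0=\sum_i\ell_iw_i$, which is nonzero because $q\ge2$.

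\begin{assumption}[Propensity Index]\label{as:index}
We have $\pi(\Z)=\Gamma(m(\Z))$ for a measurable index $m(\Z)\in\R^r$ and a link $\Gamma$ from $\R^r$ to the open probability simplex.
\end{assumption}

This is the propensity function setting of \cite{ivd}. Ordered logit models \cite{lu} have $r=1$, and a softmax network whose last hidden layer has width $r$ is another example. With $q=n$, $r=n-1$ and the full multinomial logit link, Assumptions~\ref{as:resp} and~\ref{as:index} impose nothing.

\subsection{Oracle Scores and Observable Scores}
Let $\gamma\in V$ and $a\in\R^r$ be candidate values of $g(\Z)$ and $m(\Z)$. Like all the scores in \cite{rcl}, ours have the form $\psi(W,\vartheta,\gamma,a)=\vartheta-\Phi(W,\gamma,a)$. We call a score \emph{observable} if the function $\Phi$ does not depend on the law of the data, except through the link. Dependence on the link is removed in Section~\ref{sec:est}.

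\begin{definition}[\textbf{Moment Condition}]
A score satisfies the moment condition if $\E[\psi(W,\theta,g(\Z),m(\Z))]=0$.
\end{definition}

\begin{definition}[\textbf{Orthogonal Condition} \cite{msz,rcl}]
A score satisfies the orthogonal condition of order $k$ if each of its partial derivatives in $(\gamma,a)$ of order $1,\dots,k$, evaluated at $(g(\Z),m(\Z))$, has mean zero given $\Z$.
\end{definition}

For an open set $U\subset\R^r$, a score \emph{has order $k$ on $U$} if it is $C^k$ on $V\times U$ and satisfies both conditions under every law that obeys Assumptions~\ref{as:id}--\ref{as:index} with the given link and with $m(\Z)\in U$. In the rest of this subsection the target is $\theta^i$, and $a$ is a candidate for $\pi^i(\Z)$ itself.

\begin{example}[The DML Score]
The score $\vartheta-\gamma^i-\one_{\{D=d^i\}}(Y-\gamma^i)/a$ is observable and has order one.
\end{example}

\begin{example}[The RCL Score]
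Let $\nu^i=\one_{\{D=d^i\}}-\pi^i(\Z)$, and suppose $\E[(\nu^i)^p\mid\Z]\neq0$. For each $k\le p$, Theorem~1 of \cite{rcl} gives a polynomial $A$ in $\one_{\{D=d^i\}}-a$ such that $\vartheta-\gamma^i-(Y^i-\gamma^i)A$ satisfies both conditions with order $k$. The coefficients of $A$ are built from the true conditional moments of $\nu^i$. Neither these moments nor $Y^i$ are available from $W$.
\end{example}

The counterfactual outcome is the smaller of the two obstacles.

\begin{proposition}\label{prop:rcl}
Suppose $\mu:=\E[(\nu^i)^p\mid\Z]\ne0$. For every $k\ge1$ there is a polynomial $\omega$, determined by $p$, $k$ and $\mu$, such that $\vartheta-\gamma^i-\one_{\{D=d^i\}}\,\omega(a)(Y-\gamma^i)$ satisfies the moment condition and the orthogonal condition of order $k$.
\end{proposition}

The reason is that $\mu$ determines $\pi^i(\Z)$ up to finitely many values. Supplying the moments is therefore close to supplying the true propensity score. From now on we do without them.

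\section{The Proposed Method}\label{sec:method}
Section~\ref{sec:score} constructs the score for a given link. Section~\ref{sec:est} turns it into an estimator for an unknown link, and Section~\ref{sec:opt} studies its optimality.

\subsection{Construction of the LB Score}\label{sec:score}
The DML score puts weight only on the levels that appear in $\ell$. We allow a weight $A^i$ on every level. The quality of a weight vector $A\in\R^n$ at the true index $t$ is measured by
\begin{equation}\label{eq:f}
f_A(t)=\sum_{i=1}^n\Gamma^i(t)\,(A^iw_i-w_0)\in\R^q ,
\end{equation}
and we choose $A$ so that $f_A$ vanishes to order $k$ at the candidate index $a$.

There are $K_k=\binom{k-1+r}{r}$ multi-indices $\alpha$ of total degree $|\alpha|<k$. Let $b(t)=(t^\alpha)_{|\alpha|<k}$ be the vector of monomials. Let $J_k(a)$ be the $K_k\times n$ matrix with entries $\partial^\alpha\Gamma^i(a)/\alpha!$. For a matrix $J$ with columns $J^1,\dots,J^n$, define
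\begin{equation}\label{eq:R}
R(J,A)=\sum_{i=1}^nJ^i(A^iw_i-w_0)^\top,\qquad
\sigma(J)^2=\min_{|F|=1}\sum_{i=1}^n\big((J^i)^\top Fw_i\big)^2 ,
\end{equation}
where $F$ ranges over $K_k\times q$ matrices. The rows of $R(J_k(a),A)$ are the Taylor coefficients of $f_A$ at $a$.

If $\sigma(J)>0$, the matrices $J^iw_i^\top$ span $\R^{K_k\times q}$. The system $R(J,A)=0$ then has a minimum-norm solution $\mathcal A(J)$, which is smooth in $J$ and satisfies $|\mathcal A(J)|\le|J\one|\,|w_0|/\sigma(J)$. We call $\Gamma$ \emph{$k$-regular} at $a$ if $\sigma(J_k(a))>0$. For $k=1$ this follows from positivity.

Since $\sum_i\Gamma^i=1$, the matrix $J_k(a)$ lies in the affine space $\{J:J\one=b(0)\}$. ``Almost every'' in the next theorem refers to Lebesgue measure on this space.

\begin{theorem}[\textbf{LB score}]\label{thm:score}
Let $\Gamma$ be smooth, and let $k^*$ be given by \eqref{eq:kstar}.
\begin{enumerate}
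\item[(a)] Suppose $\Gamma$ is $k$-regular on the closure of a bounded open set $U$, and put $A(a)=\mathcal A(J_k(a))$. Then the observable score
\begin{equation}\label{eq:score}
\psi_{LB}(W,\vartheta,\gamma,a)=\vartheta-\ell^\top\gamma-A^D(a)\,(Y-\gamma^D)
\end{equation}
has order $k$ on $U$. For $a\in U$ and $m(\Z)\in U$,
\begin{equation}\label{eq:bias}
\big|\E[\psi_{LB}\mid\Z]-\vartheta+\ell^\top g(\Z)\big|\le C\,|g(\Z)-\gamma|\,|m(\Z)-a|^k .
\end{equation}
\item[(b)] If $k\le k^*$, almost every value of $J_k(a)$ makes $\Gamma$ $k$-regular near $a$.
\item[(c)] For almost every value of $J_{k^*+1}(a)$, no observable score has order $k^*+1$ on any neighborhood of $a$.
\end{enumerate}
\end{theorem}

By \eqref{eq:bias}, the LB score is doubly robust in $(g,m)$, and the index error enters with power $k$. The next result verifies regularity for the standard links and over whole ranges of the index.

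\begin{proposition}\label{prop:reg}
Let $k\le k^*$.
\begin{enumerate}
\item[(a)] For almost all loadings $\phi_1,\dots,\phi_n\in\R^r$ and all intercepts $c_i$, the softmax link $\Gamma^i(t)\propto\exp(c_i+\phi_i^\top t)$ is $k$-regular everywhere.
\item[(b)] For almost all thresholds $c_1<\dots<c_{n-1}$, the ordered logit link, given by $\sum_{j\le i}\Gamma^j(t)=1/(1+e^{t-c_i})$, is $k$-regular outside a finite set. This set is empty if $n>qk$.
\item[(c)] Let $n\ge qK_k+r$, and let $\Gamma$ be any smooth link. For almost every polynomial map $P:\R^r\to\R^n$ of degree less than $k$ with $\sum_iP^i=0$, the map $\Gamma+P$ is $k$-regular everywhere.
\end{enumerate}
\end{proposition}

Exceptional links do exist. With affine responses and loadings $\phi_i=d^i$, the softmax link is nowhere $2$-regular, because $(\Gamma^i)'/\Gamma^i$ is itself affine in the dose.

\subsection{Establishment of the LB Estimator}\label{sec:est}
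The link is now unknown. We are given fits $\hat g(\cdot)\in V$ and $\hat m(\cdot)\in[0,1]^r$ from an independent sample, and we treat them as fixed. We assume $|\hat g^i|\le1/2$, which can be arranged for any bounded fit by rescaling the outcome. Write $X=\hat m(\Z)$.

Split $[0,1]^r$ into cubes $I=a_I+h[0,1]^r$, where $1/h$ is an integer. In each cube we look for one weight per treatment level such that
\begin{equation}\label{eq:balance}
\sum_{u:\,X_u\in I}\Big(\frac{X_u-a_I}{h}\Big)^{\alpha}\big(A^{D_u}w_{D_u}-w_0\big)=0\qquad\text{for all }|\alpha|<k .
\end{equation}
Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[ht]
\caption{The LB estimator of $\theta$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $W_1,\dots,W_N$, fits $\hat g$ and $\hat m$, order $k$, width $h$, and cap $\Lambda$.
\STATE Assign each unit $u$ to the cube $I(u)$ that contains $X_u$.
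\STATE For each cube, let $\hat A_I$ be the minimum-norm solution of \eqref{eq:balance}. If no solution has norm at most $\Lambda$, set $\hat A_I=0$.
\STATE \textbf{Return:} $\displaystyle\hat\theta_{LB}=\frac1N\sum_{u=1}^N\Big[\ell^\top\hat g(\Z_u)+\hat A_{I(u)}^{D_u}\big(Y_u-\hat g^{D_u}(\Z_u)\big)\Big]$.
\end{algorithmic}
\end{algorithm}

The procedure combines subclassification \cite{rr} with minimum-norm balancing weights \cite{zub}. Localizing on fitted nuisance values is also used in \cite{bkdb}. The essential point here is that the weights do not vary with $X$ inside a cube. As a result $f_A$ is one smooth function of the true index, and the population form of \eqref{eq:balance} is
\[
\E\big[(X-a_I)^\alpha f_A(m(\Z))\mid X\in I\big]=0,\qquad|\alpha|<k .
\]
The fitted index thus serves as an instrument for the true one. When $h$ is a large enough multiple of the index error, these equations force $f_A=O(h^k)$ near the cube. The error $m-\hat m$ need not be centered, smooth, or independent of anything.

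For integers $s\ge k$ and constants $L\ge1$ and $\tau>0$, let $\mathcal M$ be the set of laws that satisfy Assumptions~\ref{as:id}--\ref{as:index} and the following two assumptions.

\begin{assumption}[Link]\label{as:link}
The link is $C^s$, and its partial derivatives of order $1,\dots,s$ are bounded by $L$. Moreover $\sigma(J_k(a))\ge\tau$ for $a\in[0,1]^r$.
\end{assumption}

\begin{assumption}[Fits]\label{as:fit}
The fitted index $X$ has a density on $[0,1]^r$ with values in $[1/L,L]$. Moreover
\[
\E|g(\Z)-\hat g(\Z)|^2\le\epsilon_g^2,\qquad \E\big[|m(\Z)-X|^{2k}\mid X\big]\le\epsilon_m^{2k}\quad a.s.
\]
\end{assumption}

No smoothness in $\Z$ is assumed. We fix $\Lambda\ge2|w_0|/\tau$. Constants may depend on $n,r,s,k,V,\ell,L,\tau,\Lambda$, but not on $N,h,\epsilon_g,\epsilon_m$ or the fits.

\begin{theorem}[\textbf{LB estimator}]\label{thm:upper}
There are constants $C_1$ and $C$ with the following property. Suppose that $h=1$ or
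\begin{equation}\label{eq:h}
h\ge\max\{C_1\epsilon_m,\ N^{-1/(2k+r-1)}\}.
\end{equation}
Then for each law in $\mathcal M$ there is a function $\chi$, with $\E\chi(W)=0$ and $|\chi|\le C$, such that
\begin{equation}\label{eq:linear}
\E\Big|\hat\theta_{LB}-\theta-\frac1N\sum_{u=1}^N\chi(W_u)\Big|\le C\big(\epsilon_gh^k+h^{1/4}N^{-1/2}\big).
\end{equation}
In particular, $\E|\hat\theta_{LB}-\theta|\le C(N^{-1/2}+\epsilon_gh^k)$.

Both bounds remain valid if Assumption~\ref{as:index} is weakened to $|\pi(\Z)-\Gamma(m(\Z))|\le h^k$. If $g(\Z)$ need not lie in $V$, they hold with the additional term $C\,\E\operatorname{dist}(g(\Z),V)$.
\end{theorem}

By \eqref{eq:linear} and the Lindeberg theorem, $\sqrt N(\hat\theta_{LB}-\theta)/(\E\chi^2)^{1/2}$ is asymptotically standard normal whenever $h\to0$, $\sqrt N\epsilon_gh^k\to0$, and $\E\chi^2$ stays away from zero.

\subsection{Optimality of the LB Estimator}\label{sec:opt}
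\begin{theorem}[\textbf{Minimax rate}]\label{thm:minimax}
Let $k=\min\{s,k^*\}$, $N^{-1/2}\le\epsilon_g\le1$ and $0\le\epsilon_m\le1$. Suppose that $\mathcal M$ is nonempty and that some smooth link $\Gamma_0$ satisfies Assumption~\ref{as:link} with constants $L'<L$ and $\tau'>\tau$. Then, with $c>0$ depending also on $\Gamma_0$,
\[
c\big(N^{-1/2}+\epsilon_g\epsilon_m^k\big)\ \le\ \inf_{\hat\theta}\sup_{\mathcal M}\E|\hat\theta-\theta|\ \le\ C\big(N^{-1/2}+\epsilon_g\epsilon_m^k+\epsilon_gN^{-k/(2k+r-1)}\big).
\]
The LB estimator attains the upper bound. In particular, for a single index,
\[
\inf_{\hat\theta}\sup_{\mathcal M}\E|\hat\theta-\theta|\ \asymp\ N^{-1/2}+\epsilon_g\,\epsilon_m^{\min\{s,\lfloor n/q\rfloor\}} .
\]
The lower bound also holds when the link and the law of $\Z$ are revealed to the estimator and both errors are bounded in the supremum norm.
\end{theorem}

Proposition~\ref{prop:reg}(a) supplies $\Gamma_0$ whenever $L$ is large and $\tau$ is small. For $r\ge2$ the two bounds match if $\epsilon_m\ge N^{-1/(2k+r-1)}$ or $\epsilon_g\le N^{-(r-1)/(4k+2r-2)}$. We do not determine the rate in the remaining range. When $k=1$, the lower bound has the product form found in \cite{js}.

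\section{Numerical Studies}\label{sec:num}
We compare the LB and DML scores in a case where the bias has a closed form. The figures come from these formulas, and no simulation is involved.

Take the doses $(-3,-1,1,3)$, affine responses, and the target $\theta^{3,2}$. Use the ordered logit link with thresholds $(-\log7,0,\log7)$, so that $k^*=2$. At $a=0$ we have $\Gamma=(1,3,3,1)/8$ and $\Gamma'=(-7,-9,9,7)/64$. The two weight vectors are
\[
A_{DML}=\big(0,-\tfrac83,\tfrac83,0\big),\qquad A_{LB}=\big(-12,\tfrac{28}3,-\tfrac{28}3,12\big).
\]
Let the true index be $t$, put $\zeta=\tanh(t/2)$, and let the outcome error be $g^i-\gamma^i=\beta_0+\beta_1d^i$. The conditional biases are
\[
\text{DML: }\ \frac{24\zeta(1-\zeta^2)\beta_0-14\zeta^2\beta_1}{16-9\zeta^2},\qquad
\text{LB: }\ \frac{84\zeta^3\beta_0+238\zeta^2\beta_1}{16-9\zeta^2}.
\]

\begin{table}[ht]
\centering
\caption{Largest absolute bias over $|\beta_0|,|\beta_1|\le1$.}\label{tab}
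\begin{tabular}{cccc}
\toprule
Score & $\zeta=0.1$ & $\zeta=0.03$ & $\zeta=0.01$\\
\midrule
DML & 0.158 & 0.0458 & 0.0151\\
LB & 0.155 & 0.0135 & 0.0015\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows the linear decay for DML and the quadratic decay for LB. The gain has a price in variance: at $t=0$ the mean squared weight rises from $16/3$ to $304/3$. The method is therefore intended for large samples, in which bias dominates.

\section{Conclusion}
We have replaced the counterfactual outcome and the oracle moments of the RCL score by weights that are spread over the observed treatment levels. For generic links, the best possible order is the largest $k$ with $q\binom{k-1+r}{r}\le n$. The LB estimator attains this order with an unknown link, and it is minimax optimal for a single index. Three questions remain open: i) the exact rate for several indices when the index error is very small; ii) the rate when the link loses regularity at isolated points; and iii) a data-driven choice of $h$.

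\section{Appendices}
\subsection{Proofs for the Scores}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rcl}}]
The number $\pi^i(\Z)$ is a root of the polynomial $x(1-x)^p+(1-x)(-x)^p-\mu$. This polynomial equals $-\mu\ne0$ at $x=0$, so it has finitely many real roots $x_j$, none of them zero. By Hermite interpolation there is a polynomial $\omega$ with $\omega(a)=1/x_j+O(|a-x_j|^k)$ at every root. Given $\Z$, the score has mean
\[
\vartheta-g^i(\Z)-\big(\pi^i(\Z)\omega(a)-1\big)\big(g^i(\Z)-\gamma^i\big).
\]
The product vanishes to order $k+1$ at the true nuisance values. This gives both conditions.
\end{proof}

Theorem~\ref{thm:score} rests on two lemmas. Call a matrix $J$ \emph{obstructed} if the $n+1$ matrices $J^1w_1^\top,\dots,J^nw_n^\top,(J\one)w_0^\top$ are linearly independent.

\begin{lemma}\label{lem:count}
Write $K=K_k$. Almost every $K\times n$ matrix $J$ with $J\one=b(0)$ satisfies $\sigma(J)>0$ if $qK\le n$, and is obstructed if $qK>n$.
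\end{lemma}
\begin{proof}
Each property says that some minor, a polynomial in $J$, is nonzero. Each is also preserved when $J$ is multiplied on the left by an invertible matrix. It therefore suffices to find one example with $J\one\ne0$. We divide the levels into $K$ groups and let $J^i$ be the $j$th unit vector when level $i$ is in group $j$.

If $qK\le n$, put at least $q$ levels in every group. The vectors $w_i$ of each group span $\R^q$, so $\sigma(J)>0$.

Let $qK>n$. By basis exchange there are $q-1$ levels whose vectors $w_i$ form a basis together with $w_0$. Take these as the first group. The other $n-q+1\le q(K-1)$ levels fit into the remaining groups with at most $q$ in each. Suppose $\sum_ic_iJ^iw_i^\top+c_0(J\one)w_0^\top=0$. The first row reads $\sum_{i\in\text{group }1}c_iw_i+c_0(q-1)w_0=0$, so $c_0=0$. Independence within each group then gives $c_i=0$ for all $i$.
\end{proof}

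For a cube $I\subset\R^r$, let $\operatorname{av}_I$ denote the average over $I$, and define
\[
\lambda_\Gamma(I)=\inf_{A\in\R^n}\operatorname{av}_I|f_A| .
\]
This is the distance in $L^1(I;\R^q)$ from the constant function $w_0$ to the span of the functions $\Gamma^iw_i$. By the Hahn--Banach theorem there is a Borel map $v_I:I\to\R^q$ with
\begin{equation}\label{eq:dual}
|v_I|\le1,\qquad \operatorname{av}_I\big(\Gamma^i\,w_i^\top v_I\big)=0\ \ (1\le i\le n),\qquad \operatorname{av}_I\big(w_0^\top v_I\big)=\lambda_\Gamma(I).
\end{equation}
Obtaining least favorable priors from the dual of an approximation problem is an idea we take from \cite{lns}.

\begin{lemma}\label{lem:approx}
Let $\Gamma$ be smooth and let $J_{k+1}(a_0)$ be obstructed. Then $a_0$ has a neighborhood in which every cube $I$ of side $\epsilon$ satisfies $\lambda_\Gamma(I)\ge c\epsilon^k$, with $c>0$ independent of the cube.
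\end{lemma}
\begin{proof}
By linear independence and continuity, $|R(J_{k+1}(a),A)|\ge c(1+|A|)$ for all $A$ and all $a$ near $a_0$. Let $I=a+\epsilon[0,1]^r$ with $\epsilon\le1$. The rows of $R(J_{k+1}(a),A)$ are the coefficients of the degree-$k$ Taylor polynomial of $f_A$ at $a$. Rescale to the unit cube and use the equivalence of norms on polynomials of degree at most $k$. This shows that the Taylor polynomial has average norm at least $c\epsilon^k(1+|A|)$ on $I$. The remainder is at most $C\epsilon^{k+1}(1+|A|)$, which is less than half of this bound in a small enough neighborhood.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:score}}]
(a) Write $g^i(\Z)-\gamma^i=w_i^\top v$, so that $|v|=|g(\Z)-\gamma|$. Then
\[
\E[\psi_{LB}\mid\Z]=\vartheta-\ell^\top g(\Z)-f_{A(a)}(m(\Z))^\top v .
\]
The Taylor coefficients of $f_{A(a)}$ at $a$ of order less than $k$ vanish, and $A(a)$ is bounded on $U$. Taylor's theorem gives \eqref{eq:bias}, and hence the moment condition. The last term is smooth in $(\gamma,a)$ and vanishes to order $k+1$ at the true values, so its derivatives of order at most $k$ are zero there. Differentiation commutes with the conditional mean because $D$ takes finitely many values and the score is affine in $Y$.

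(b) This follows from Lemma~\ref{lem:count} and the continuity of $\sigma$.

(c) By Lemma~\ref{lem:count} we may assume that $J_{k^*+1}(a)$ is obstructed. Suppose that $\vartheta-\Phi$ has order $k^*+1$ near $a$. Consider laws with a fixed constant $\Z$, outcomes in $\{-1,1\}$, response vector $g$ and index $t$, and denote their expectations by $\E_{g,t}$. Under these laws $W$ takes $2n$ values, with probabilities $\Gamma^i(t)(1+yg^i)/2$.

Let $I=a+\epsilon[0,1]^r$, and expand $\Phi(W,0,a)$ around $(g,t)$. The moment condition, the orthogonal condition and the local uniform continuity of the derivatives give
\[
\E_{g,t}\Phi(W,0,a)=\ell^\top g+o(\epsilon^{k^*+1})\qquad(\epsilon\to0),
\]
uniformly over $g\in V$ with $|g|\le\epsilon$ and over $t\in I$. Now put $g^i=\pm\epsilon\,w_i^\top v_I(t)$ and average over $t\in I$. By \eqref{eq:dual}, the left side is the same for both signs. The averages of $\ell^\top g$ differ by $2\epsilon\lambda_\Gamma(I)$, which is at least $c\epsilon^{k^*+1}$ by Lemma~\ref{lem:approx}. This is a contradiction.
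\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:reg}}]
Write $K=K_k$.

(a) Multiplication by the reciprocal of the softmax denominator acts invertibly on Taylor coefficients. Hence, up to one invertible left factor and positive scalings of the columns, $J_k(a)$ has the columns $b(\phi_i)$. Regularity therefore depends only on the loadings, and it says that some polynomial in them is nonzero. Choose $K$ points at which the vectors $b(\cdot)$ form a basis. Since $n\ge qK$, we can use each point for at least $q$ loadings, and this choice is regular.

(b) Here $K=k$. Put $x_i=1/(1+e^{t-c_i})$, $x_0=0$ and $x_n=1$. Then $\partial_t^jx_i=Q_j(x_i)$, where $Q_0(x)=x$ and $Q_{j+1}=-x(1-x)Q_j'$. Thus $\partial_t^j\Gamma^i=\int_{x_{i-1}}^{x_i}Q_j'$, and $Q_j'$ has degree exactly $j$. So regularity fails if and only if some nonzero polynomial $F:\R\to\R^q$ of degree less than $k$ satisfies
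\begin{equation}\label{eq:logit}
\int_{x_{i-1}}^{x_i}w_i^\top F(x)\,dx=0\qquad(1\le i\le n).
\end{equation}
Let $x_n$ be free for the moment. Suppose that $w_i^\top F\equiv0$ for exactly $j$ levels. Then $j<q$, and up to scale such $F$ form a set of dimension at most $k(q-j)-1$. At each of the other levels, $F$ and $x_{i-1}$ leave finitely many choices for $x_i$. The increasing sequences that admit a solution of \eqref{eq:logit} therefore form a semialgebraic set of dimension at most $\max_j\{k(q-j)-1+j\}=kq-1$. This set is a cone, so its slice $x_n=1$ has dimension at most $kq-2$.

We have $c_i=t+\log(x_i/(1-x_i))$. The thresholds that fail at $t=0$ are thus a smooth image of a set of dimension at most $kq-2<n-1$, and they form a null set. For all other thresholds some minor is a nonzero rational function of $e^t$, so it has finitely many zeros. The thresholds that fail at some $t$ are a smooth image of a set of dimension at most $kq-1$. They form a null set when $n>kq$.

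(c) We have $\sigma(J)=0$ if and only if $(J^i)^\top Fw_i=0$ for all $i$ and some $F\ne0$. If $Fw_i=0$ for exactly $j$ levels, then up to scale $F$ ranges over a set of dimension at most $K(q-j)-1$, and it imposes $n-j$ independent linear conditions on $J$. Hence the semialgebraic set $\{\sigma=0\}$ has codimension at least $n-qK+1\ge r+1$. It is invariant under invertible left factors, so its slices $\{J\one=v\}$ with $v\neq0$ all have the same dimension. Its slice $\Sigma$ at $v=b(0)$ therefore has codimension at least $r+1$ in $\{J\one=b(0)\}$.

For each $a$, the map from $P$ to the matrix $J_k(a)$ of $\Gamma+P$ is an affine bijection onto $\{J\one=b(0)\}$. Its inverse is smooth in $(a,J)$. The polynomials that fail somewhere are thus a smooth image of $\R^r\times\Sigma$, and this image is null.
\end{proof}

\subsection{Proof for the Estimator}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
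Write $\PP_N$ for the sample mean and $\PP$ for the mean over a fresh observation. Put $\xi=Y-g^D(\Z)$, and define $\Delta=\Delta(\Z)\in\R^q$ by $g^i-\hat g^i=w_i^\top\Delta$. Then $|\Delta|=|g-\hat g|\le C$. Let $\one_I$ be the indicator of $X\in I$, and set $F_I(A)=\one_I\,(A^Dw_D-w_0)^\top\Delta$. We have
\begin{equation}\label{eq:dec}
\hat\theta_{LB}-\theta=\PP_N[\ell^\top g-\theta]+\sum_I\PP_N[\one_I\hat A_I^D\xi]+\sum_I\PP_NF_I(\hat A_I).
\end{equation}
The weights are bounded and do not depend on the outcomes. So the first two terms are $O(N^{-1/2})$ in $L^1$, and the third is $O(\epsilon_g)$. This proves \eqref{eq:linear} with $\chi=0$ when $h$ exceeds any fixed constant. We may therefore assume that $h$ is small and that \eqref{eq:h} holds.

Let $p_I=\PP\{X\in I\}\asymp h^r$, let $\E_I$ be the expectation given $X\in I$, and put $\epsilon_I^2=\E_I|\Delta|^2$. Then
\begin{equation}\label{eq:basic}
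\sum_Ip_I\epsilon_I\le\epsilon_g,\qquad \frac1{Np_I}\le Ch^{2k-1}.
\end{equation}

\emph{Step 1: the population weights.} Fix a cube and define
\[
T=\frac{X-a_I}h,\qquad T'=\frac{m(\Z)-a_I}h,\qquad G_I=\E_I[b(T)b(T')^\top].
\]
The density bounds give $\E_I[b(T)b(T)^\top]\succeq L^{-2}\int_{[0,1]^r}bb^\top$. Also $\E_I|T'-T|^{2k}\le C_1^{-2k}$. For $C_1\ge1$, it follows that $G_I$ differs from $\E_I[b(T)b(T)^\top]$ by at most $C/C_1$, with $C$ independent of $C_1$. We fix $C_1$ so large that $|G_I^{-1}|\le C$.

Let $H=\operatorname{diag}(h^{|\alpha|})$ and $J_I=J_k(a_I)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\E_I\big|\pi(\Z)^\top-b(T')^\top HJ_I\big|^2\le Ch^{2k}.
\end{equation}
Define $S_I=G_I^{-1}\E_I[b(T)\e_D^\top]$. Since $\E[\e_D\mid\Z]=\pi(\Z)$, \eqref{eq:taylor} implies $|S_I-HJ_I|\le Ch^k$. Hence
\begin{equation}\label{eq:S}
\E_I\big|\pi(\Z)^\top-b(T')^\top S_I\big|^2\le Ch^{2k},\qquad |H^{-1}S_I-J_I|\le Ch .
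\end{equation}
The matrices $J_I$ lie in a fixed compact set on which $\sigma\ge\tau$ and $|\mathcal A|\le\Lambda/2$. So there is $c_0>0$ such that, within distance $2c_0$ of any $J_I$, the map $\mathcal A$ is defined, bounded by $\Lambda$, and $C$-Lipschitz. For small $h$ we have $|H^{-1}S_I-J_I|\le c_0$, and we put $A_I=\mathcal A(H^{-1}S_I)$.

\emph{Step 2: the sample weights.} Let
\[
\hat S_I=G_I^{-1}p_I^{-1}\PP_N[\one_Ib(T)\e_D^\top],\qquad \Xi_I=\hat S_I-S_I .
\]
Since $R(GJ,A)=GR(J,A)$ for every square matrix $G$, the system \eqref{eq:balance} is equivalent to $R(\hat S_I,A)=0$ and to $R(H^{-1}\hat S_I,A)=0$. The unknown matrix $G_I$ is thus needed only in the analysis.

The matrix $\Xi_I$ is an average of $N$ independent centered terms. Their norms and their second moments are at most $C/p_I$. Let $\Omega_I$ be the event $|\Xi_I|\le c_0h^{k-1}$. By \eqref{eq:basic} and Bernstein's inequality, applied to each entry,
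\begin{equation}\label{eq:Xi}
\E|\Xi_I|^2\le Ch^{2k-1},\qquad \PP(\Omega_I^c)\le Ce^{-cNp_Ih^{2k-2}}\le Ce^{-c'/h}\le Ch^{2k}.
\end{equation}
On $\Omega_I$ we have $|H^{-1}\hat S_I-J_I|\le2c_0$. Therefore $\hat A_I=\mathcal A(H^{-1}\hat S_I)$ and $R(\hat S_I,\hat A_I)=0$ on this event. Off $\Omega_I$ we still have $|\hat A_I-A_I|\le2\Lambda$. In both cases $|\hat A_I-A_I|\le C\min\{1,h^{1-k}|\Xi_I|\}$, so
\begin{equation}\label{eq:A}
\E|\hat A_I-A_I|^2+\E|\hat A_I-A_I|^4\le Ch .
\end{equation}

\emph{Step 3: the third term of \eqref{eq:dec}.} We split
\begin{equation}\label{eq:split}
\PP_NF_I(\hat A_I)=(\PP_N-\PP)F_I(A_I)+(\hat A_I-A_I)^\top(\PP_N-\PP)[\one_I\e_Dw_D^\top\Delta]+\PP F_I(\hat A_I).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:A} and \eqref{eq:basic}, the middle term has $L^1$ norm at most
\[
Ch^{1/2}(p_I\epsilon_I^2/N)^{1/2}\le Cp_I\epsilon_Ih^k .
\]
For the last term, put $B_I=\E_I[b(T')\Delta^\top]$, so that $|B_I|\le C\epsilon_I\le C$. By \eqref{eq:S}, uniformly in $|A|\le\Lambda$,
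\[
\PP F_I(A)=p_I\,\E_I\sum_i\pi^i(\Z)(A^iw_i-w_0)^\top\Delta=p_I\langle B_I,R(S_I,A)\rangle+O(p_I\epsilon_Ih^k).
\]
Since $R$ is linear in its first argument,
\[
R(S_I,\hat A_I)=-R(\Xi_I,A_I)+\big\{R(\Xi_I,A_I)-R(\Xi_I,\hat A_I)\big\}+R(\hat S_I,\hat A_I).
\]
The term in braces is at most $C|\Xi_I||\hat A_I-A_I|$, so its $L^1$ norm is $O(h^k)$ by \eqref{eq:Xi} and \eqref{eq:A}. The final term vanishes on $\Omega_I$ and is always at most $C(1+|\Xi_I|)$, so its $L^1$ norm is also $O(h^k)$. The first term is linear in the data:
\[
p_I\langle B_I,R(\Xi_I,A_I)\rangle=(\PP_N-\PP)\big[\one_I\,(G_I^{-1}b(T))^\top B_I\,(A_I^Dw_D-w_0)\big].
\]
Now sum \eqref{eq:split} over the cubes and use \eqref{eq:basic}. Up to an $L^1$ error $C\epsilon_gh^k$, the third term of \eqref{eq:dec} equals $(\PP_N-\PP)\chi_1$, where
\[
\chi_1=\sum_I\one_I\,(A_I^Dw_D-w_0)^\top\big(\Delta-B_I^\top G_I^{-1}b(T)\big),\qquad|\chi_1|\le C .
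\]

\emph{Step 4: the second term of \eqref{eq:dec}.} Given all treatments and covariates, the $\xi_u$ are independent, centered and bounded. Let $N_I$ be the number of units in $I$, so that $\E N_I^2\le C(Np_I)^2$. Replacing $\hat A_I$ by $A_I$ changes the second term by a variable whose second moment is at most
\[
\frac{C}{N^2}\sum_I\E\big[N_I|\hat A_I-A_I|^2\big]\le\frac{Ch^{1/2}}N ,
\]
by the Cauchy--Schwarz inequality and \eqref{eq:A}. This proves \eqref{eq:linear} with
\[
\chi=\ell^\top g-\theta+\sum_I\one_IA_I^D\xi+\chi_1-\E\chi_1 .
\]

\emph{Step 5: approximate models.} Assumption~\ref{as:index} was used only in \eqref{eq:taylor}, which still holds after an error of size $h^k$. If $g$ has a component $g_\perp$ orthogonal to $V$, define $\Delta$ from the projection of $g-\hat g$ on $V$. Then \eqref{eq:dec} gains one term, which is bounded by $(\Lambda+|\ell|)\PP_N|g_\perp|$.
\end{proof}

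\subsection{Proof of the Minimax Rate}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
Let $h_*$ be the right side of \eqref{eq:h}. Take $h=1/\lfloor1/h_*\rfloor\in[h_*,2h_*]$ if $h_*\le1$, and $h=1$ otherwise. Theorem~\ref{thm:upper} then gives the upper bound. For $r=1$ we have $k^*=\lfloor n/q\rfloor$, and the last term of that bound is at most $N^{-1/2}$.

For the lower bound, fix an admissible law of $\Z$. Let the potential outcomes take values in $\{-1,1\}$, with means $g^i(\Z)$, independently of $D$ given $\Z$.

\emph{Step 1: the term $N^{-1/2}$.} Take $\Gamma=\Gamma_0$, $m=\hat m$ and $g^i=\hat g^i\pm w_i^\top w_0/(4|w_0|\sqrt N)$. Both laws are in $\mathcal M$, and their targets differ by $|w_0|/(2\sqrt N)$. Since $|g^i|\le3/4$, the Kullback--Leibler divergence between the two samples is bounded by a constant. The two-point method \cite[Theorem~2.2]{tsy} gives a risk of at least $cN^{-1/2}$.

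\emph{Step 2: a difficult link.} Let $\epsilon_m>0$. Choose $\epsilon\asymp\epsilon_m$ such that $1/\epsilon$ is an integer, $\sqrt r\,\epsilon\le\epsilon_m$, and $\epsilon$ is below a small constant. Split $[0,1]^r$ into cubes $I$ of side $\epsilon$, and put $p_I=\PP\{X\in I\}$. We claim that some link satisfying Assumption~\ref{as:link} has
\begin{equation}\label{eq:hard}
\sum_Ip_I\lambda_\Gamma(I)\ge c\epsilon^k .
\end{equation}

Suppose first that $k=k^*$, and let $a_0$ be the center of $[0,1]^r$. Add to $\Gamma_0$ a small polynomial of degree at most $k^*$ with coordinate sum zero, multiplied by a smooth cutoff that equals one near $a_0$. By Lemma~\ref{lem:count}, we can make $J_{k^*+1}(a_0)$ obstructed while keeping positivity and Assumption~\ref{as:link}. This link does not depend on $\epsilon$. The cubes covered by Lemma~\ref{lem:approx} have total probability bounded below, which gives \eqref{eq:hard}.

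Suppose next that $k=s<k^*$. Choose smooth functions $\eta_1,\dots,\eta_{n-1}$ with compact support in $(0,1)^r$ that are orthonormal and orthogonal to all polynomials of degree at most $s$. Define
\[
\Gamma(t)=\Gamma_0(t)+c_1\epsilon^s\sum_I\sum_{j<n}\eta_j\Big(\frac{t-a_I}\epsilon\Big)(\e_j-\e_n).
\]
The values and the derivatives of order at most $s$ change by $O(c_1)$, and only inside $[0,1]^r$. So $\Gamma$ is an admissible link for a small fixed $c_1>0$. Expanding $\Gamma_0$ to order $s$ gives
\[
\operatorname{av}_I\Big[f_A(t)\,\eta_j\Big(\frac{t-a_I}{\epsilon}\Big)\Big]=c_1\epsilon^s(A^jw_j-A^nw_n)+O(\epsilon^{s+1}|A|).
\]
The vectors $w_j$ and $w_n$ are linearly independent for each $j<n$. Hence $\operatorname{av}_I|f_A|\ge c\epsilon^s|A|$ for small $\epsilon$. We also have $\operatorname{av}_I|f_A|\ge|w_0|-|A|$. Together these give $\lambda_\Gamma(I)\ge c\epsilon^s$ for every cube, and \eqref{eq:hard} follows.

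\emph{Step 3: two priors.} We randomize the nuisance functions over fine cells, as in \cite{bkw,js}. Divide every cube $I$ into $M^r$ equal cells. For each cell, draw an independent point $t$ uniformly from the whole cube $I$. For all $\mathbf z$ with $\hat m(\mathbf z)$ in that cell, set
\[
m(\mathbf z)=t,\qquad g^i(\mathbf z)=\hat g^i(\mathbf z)\pm\tfrac12\epsilon_g\,w_i^\top v_I(t),
\]
with $v_I$ from \eqref{eq:dual}. The sign is the same in all cells and labels the prior. We have $|g^i|\le1$, $|g-\hat g|\le\epsilon_g$ and $|m-\hat m|\le\epsilon_m$ everywhere, so both priors are supported on $\mathcal M$. They share the link and the law of $\Z$.

Keep $N$ and $\epsilon$ fixed, and let $M\to\infty$. With probability tending to one, $X_1,\dots,X_N$ fall in distinct cells. Given such covariates, the pairs $(D_u,Y_u)$ are independent under each mixture. By \eqref{eq:dual}, the probability that $(D_u,Y_u)=(d^i,y)$ equals
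\[
\operatorname{av}_{I(u)}(\Gamma^i)\,\frac{1+y\,\hat g^i(\Z_u)}2
\]
for either sign. The total variation distance between the two mixtures therefore tends to zero.

Put $\theta_0=\E[\ell^\top\hat g(\Z)]$ and $\delta=\frac12\epsilon_g\sum_Ip_I\lambda_\Gamma(I)$. Under the two priors, $\theta$ has mean $\theta_0\pm\delta$. Its variance is $O(M^{-r})$, because the cells are independent. Every real $x$ satisfies $|x-\theta_0-\delta|+|x-\theta_0+\delta|\ge2\delta$. So for any estimator, the average of the two Bayes risks is at least $\delta-o(1)$. By \eqref{eq:hard}, the minimax risk is at least $c\epsilon_g\epsilon_m^k$. Combining this with Step~1 completes the proof.
\end{proof}

\end{document}
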